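\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\moment}{\mathbf{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}

\title{\bf Reward-Mixing MDPs are Learnable from\\ a Few Rewards per Episode: A Short Proof}
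\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit reward-mixing Markov decision processes (RMMDPs), in which a hidden context, drawn afresh for each episode of length $H$, selects one of $M\ge 2$ reward models. Kwon, Efroni, Caramanis and Mannor \cite{kwon2023reward} proved that $\tilde O(\epsilon^{-2}(SA)^d\,\poly(H,Z)^d)$ episodes suffice to learn an $\epsilon$-optimal policy. Here $S$, $A$ and $Z$ count the states, actions and reward values, and $d=\min(2M-1,H)$. We give a short, self-contained proof of this theorem, with unknown transitions and with the explicit bound $\tilde O(\epsilon^{-2}H^4(9H^2SAZ)^d)$. The proof rests on one telescoping identity. It writes the trajectory distribution of any policy as a signed sum of distributions that can be sampled by reading only $d$ rewards. What remains is a tabular estimation problem, which a standard counting argument solves.
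\end{abstract}

\section{Introduction}

In many sequential decision problems, the payoff of an action depends on a variable that stays fixed during an episode and is never revealed. Latent MDPs \cite{kwon2021rl} model this situation. Reward-mixing MDPs (RMMDPs) \cite{kwon2021reinforcement} are the latent MDPs whose $M$ hidden contexts share their dynamics and differ only in their rewards. Past rewards carry information about the context, so a good policy may need the whole history. Moreover, the individual reward models need not be identifiable from any amount of data.

Kwon, Efroni, Caramanis and Mannor \cite[Theorem 4.4]{kwon2023reward} showed that RMMDPs are learnable nonetheless, with no separation or reachability assumption. Their proof has three parts. The first converts closeness of low-degree moments into closeness of trajectory distributions on an arbitrary event, by a joint induction on the horizon and the number of contexts. The second sorts trajectories into geometrically spaced levels, according to how often their subsequences have been sampled. The third bounds the probability of each level by comparing optimistic value functions in an augmented MDP. In this work we reach the same theorem by a more direct route.

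\subsection{Our Contributions}

Let $d=\min(2M-1,H)$. We call a policy a \emph{probe} if it reads the reward at no more than $d$ time steps, fixed before the episode starts.
\begin{enumerate}
\item We show that two RMMDPs that are $\delta$-close in total variation under every probe are $(3H)^d\delta$-close under every history-dependent policy (Theorem \ref{thm:probes}). This follows from an exact identity whose proof takes a few lines (Lemma \ref{lem:identity}). The identity replaces the joint induction, along with its renormalized auxiliary mixtures and its case analysis.
\item We deduce the main theorem of \cite{kwon2023reward} for all $M\ge2$ and $H\ge1$ (Theorem \ref{thm:main}). Probes are policies that the learner can run, so it only has to run the probe it is least sure about. No levels, event-wise bounds or optimistic value functions are needed, and one argument covers both transitions and rewards.
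\end{enumerate}
The dependence $(SA)^d/\epsilon^2$ is the same as in \cite{kwon2023reward}. The remaining exponential factor is $(9H^2Z)^d$, whereas the parameters chosen there give $(16H^4Z^2)^d$. Beyond elementary properties of total variation, we use only the inequalities of Hoeffding and Azuma.

\subsection{Related Work}

\paragraph{Reward-mixing and latent MDPs}
The case of two equally likely contexts was solved in \cite{kwon2021reinforcement}, and the general case in \cite{kwon2023reward}. The plan of estimating reward statistics of order $d$, fitting any consistent RMMDP and planning in it comes from these papers. Our tables (Section \ref{sec:tables}) are a variant of their higher-order MDP. Later work \cite{kwon2024latent} allows the transitions to depend on the context. It obtains a bound of the form $\poly(S,A)^M$ through a coverage coefficient, an off-policy evaluation lemma and likelihood-based confidence sets. It also singles out $2M-1$ time steps of an episode, and we borrow its rule of running a policy on which two plausible models disagree. Latent MDPs with separated contexts are studied in \cite{kwon2021rl,chen2024separated}.

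\paragraph{Mixtures of product distributions}
Chen and Moitra \cite{chen2019beyond} proved that moments of degree below $2M$ robustly determine a mixture of $M$ product distributions, and the induction in \cite{kwon2023reward} is adapted from theirs. At each coordinate, it subtracts the smallest of the components' probabilities, renormalizes the weights, and recurses with one component fewer. Feng, Fu, Yang and Zhang \cite{feng2026computing} recently turned this recursion into an explicit coupling. Our identity shares one ingredient with earlier identifiability proofs \cite{chen2019beyond,tahmasebi2018identifiability}, namely a product that has a vanishing factor for each component. The difference is that we subtract the components themselves, in a fixed order, and accept negative terms. The result is a multilinear form of Newton's interpolation formula. We are not aware of an earlier use of it for this problem.

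\paragraph{Tabular exploration}
Our exploration lemma uses only standard ideas: the simulation lemma \cite{kearns2002near}, total variation confidence sets \cite{weissman2003inequalities}, and the summation of confidence widths over episodes \cite{jaksch2010near,kaufmann2021adaptive}. We prove the versions that we need.

\section{Preliminaries}

We work in the setting of \cite{kwon2021reinforcement,kwon2023reward}.

\begin{definition}[RMMDP]
An RMMDP is a tuple $\mM=(\mS,\mA,T,\nu,\{w_m\}_{m=1}^M,\{\mu_m\}_{m=1}^M)$ with $S=|\mS|$ states and $A=|\mA|$ actions. Each \emph{reward model} $\mu_m$ assigns a distribution $\mu_m(s,a,\cdot)$ over rewards to every pair $(s,a)$. An episode begins with independent draws of a hidden context $m\sim w$ and a state $s_1\sim\nu$. At step $t\in[H]$ the agent chooses $a_t$ and receives $r_t\sim\mu_m(s_t,a_t,\cdot)$. If $t<H$, it then moves to $s_{t+1}\sim T(\cdot\mid s_t,a_t)$.
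\end{definition}

\begin{assumption}[Discrete Rewards]
Rewards lie in a set $\mZ\subset[-1,1]$ of finite size $Z$.
\end{assumption}

The learner knows $\mS,\mA,\mZ,H$ and $M\ge2$, and nothing else. Let $\Pi$ be the finite set of deterministic history-dependent policies, and let $V^\pi_\mM$ be the expected total reward of $\pi$. A policy is \emph{$\epsilon$-optimal} if its value is at least $\max_{\pi\in\Pi}V^\pi_\mM-\epsilon$. Randomized policies are mixtures of deterministic ones, so allowing them does not change this maximum.

\paragraph{Notation}
Throughout, $d=\min(2M-1,H)$. We write $x_t=(s_t,a_t)\in\mX:=\mS\times\mA$ and $y_t=(x_t,r_t)\in\mY:=\mX\times\mZ$. For $J\subseteq[H]$, the subsequence $(y_t)_{t\in J}$ is denoted by $y_J$. The \emph{moment} of a sequence is
\[
\moment(y_1,\dots,y_q):=\sum_{m=1}^M w_m\prod_{i=1}^q\mu_m(y_i),\qquad \moment(\emptyset)=1 .
\]
Under $\pi\in\Pi$, a trajectory $\tau=y_{1:H}$ has probability
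\begin{equation}\label{eq:law}
\PP_\pi(\tau)=F_\pi(\tau)\,\moment(y_{1:H}),\qquad
F_\pi(\tau):=\nu(s_1)\prod_{t=1}^{H-1}T(s_{t+1}\mid x_t)\prod_{t=1}^H\indic{a_t=\pi(y_{1:t-1},s_t)} .
\end{equation}
The total variation distance is $\TV(p,p')=\frac12\|p-p'\|_1=\max_U\,(p(U)-p'(U))$.

We use two concentration bounds. By Hoeffding's inequality \cite{hoeffding1963}, the average of $n$ i.i.d.\ variables in $[0,1]$ exceeds its mean by $\lambda>0$ with probability at most $\exp(-2n\lambda^2)$. By Azuma's inequality \cite{azuma1967}, a sum of $K$ martingale differences in $[-B,B]$ exceeds $\lambda>0$ with probability at most $\exp(-\lambda^2/(2KB^2))$.

\section{Learning from a Few Rewards per Episode}

\subsection{Overview of Our Approach}

Suppose that we want to compare two RMMDPs under a policy $\pi$. Between them they have $2M$ reward models, which we list as $\rho_0,\dots,\rho_{2M-1}$. Let $\mu$ be the one in force. Go through the episode and split each reward distribution as $\mu=\rho_0+(\mu-\rho_0)$. After the first time that the difference term is taken, switch to the split $\mu=\rho_1+(\mu-\rho_1)$, and so on. Since $\mu$ is on the list, any term that takes $2M$ differences is zero.

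Each surviving term thus involves $\mu$ at no more than $d$ time steps. At all other steps the reward comes from a prescribed $\rho_j$, so it can be simulated without looking at the environment. This suggests exploring with policies of the following kind.

\begin{definition}[Probe]
A \emph{probe} is a pair $\psi=(\pi,J)$, where $J\subseteq[H]$, $|J|\le d$, and $\pi\in\Pi$ does not depend on the rewards received at steps outside $J$. Running $\psi$ for one episode produces the \emph{record} $(x_{1:H},r_J)$. The other rewards are discarded.
\end{definition}

\subsection{A Tabular Model for Probes}\label{sec:tables}

A probe interacts with an RMMDP only through a short list of distributions. We index them by \emph{cells} $e$, each with an outcome set $O_e$.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Cell $e$ & $O_e$ & Distribution $\theta_e$ in $\mM$\\
\midrule
initial & a single cell & $\mS$ & $\nu$\\
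transition & $(t,x)\in[H-1]\times\mX$ & $\mS$ & $T(\cdot\mid x)$\\
reward & $(\bm y,x)\in\mY^{q}\times\mX$, \ $0\le q<d$ & $\mZ$ & $z\mapsto\moment(\bm y,(x,z))/\moment(\bm y)$\\
\bottomrule
\end{tabular}
\end{center}
If $\moment(\bm y)=0$, we take the last distribution to be uniform. A \emph{table} $\theta=(\theta_e)_e$ is any choice of a distribution on $O_e$ for each cell. The last column defines \emph{the table of $\mM$}. The number of entries in a table is
\begin{equation}\label{eq:size}
\sum_e|O_e|=S+(H-1)S^2A+\sum_{q=1}^d(SAZ)^q\;\le\;N:=2H(SAZ)^d ,
\end{equation}
because $d\le H$, and $d\ge2$ whenever $H\ge2$.

A probe $\psi=(\pi,J)$ can be run on any table $\theta$. Draw $s_1$ from the initial cell. At step $t$, let $\pi$ choose $a_t$. If $t\in J$, draw $r_t$ from the cell $(y_{J\cap[t-1]},x_t)$. If $t<H$, draw $s_{t+1}$ from the cell $(t,x_t)$. Let $\QQ^\psi_\theta$ be the law of the resulting record. A run uses at most $H+d\le2H$ cells and never uses a cell twice. The record determines which cells were used and what their outcomes were.

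If $\theta$ is the table of $\mM$, then $\QQ^\psi_\theta$ is the law of the record when $\psi$ is run in $\mM$ itself. Indeed, $F_\pi$ does not depend on the discarded rewards, and both laws give the record the probability
\begin{equation}\label{eq:record}
F_\pi(\tau)\,\moment(y_J).
\end{equation}
In $\mM$, this follows by summing \eqref{eq:law} over the discarded rewards. On the table, the reward factors telescope to $\moment(y_J)$. (If a prefix of $y_J$ has moment zero, then $\moment(y_J)=0$, and the shortest such prefix contributes a zero factor.)

We measure the distance between tables by
\[
D(\theta,\theta'):=\max_{\text{probes }\psi}\TV\big(\QQ^\psi_\theta,\QQ^\psi_{\theta'}\big).
\]

\subsection{Explore and Find a Consistent Model}

Fix a number of episodes $K$ and a failure probability $\eta\in(0,1)$. Let $n_k(e)$ be the number of uses of cell $e$ before episode $k$. Let $\bar\theta_{e,n}$ be the empirical distribution of the first $n$ outcomes of $e$. Define
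\begin{gather*}
\iota:=\log(4NK/\eta),\qquad \beta_e(n):=\sqrt{|O_e|\,\iota/(n+1)},\\
\mC_k:=\big\{\theta:\ \TV(\theta_e,\bar\theta_{e,n})\le\beta_e(n)\ \text{ for all } e \text{ and all } 1\le n\le n_k(e)\big\}.
\end{gather*}
Note that $\iota\ge\log 8>2$ and $\mC_1\supseteq\mC_2\supseteq\cdots$. Algorithm \ref{alg:main} always runs the probe on which the plausible tables disagree most.

\begin{algorithm}[ht]
\caption{Probe and Fit}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Choose a probe $\psi_k$ that maximizes $\max_{\theta,\theta'\in\mC_k}\TV(\QQ^{\psi}_\theta,\QQ^{\psi}_{\theta'})$ over $\psi$.
\STATE Run $\psi_k$ for one episode and use its record to form $\mC_{k+1}$.
\ENDFOR
\STATE Choose an RMMDP $\hat\mM$ with $M$ contexts whose table lies in $\mC_{K+1}$.
\STATE {\bf Return} a policy $\hat\pi\in\Pi$ that is optimal for $\hat\mM$.
\end{algorithmic}
\end{algorithm}

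The maxima are attained, since $\mC_k$ is compact and there are finitely many probes. If a step has no feasible choice, the algorithm makes an arbitrary one.

\paragraph{Computation}
Like the theorem of \cite{kwon2023reward}, our result concerns the number of episodes only. Their algorithm explores by dynamic programming and then solves a fitting problem for which they claim no efficient method. We claim no efficient method for either of our two steps.

\section{Main Theoretical Results}

The analysis consists of an identity, its consequence for policies, and a bound for the exploration phase. Complete proofs are in Appendix \ref{app:proofs}. We start with the identity. Given reward models $\rho_0,\dots,\rho_{2M-1}$, define
\[
\mathcal I:=\{(I,J):J\subseteq I\subseteq[H],\ |I|\le d\},\qquad \rho^I_t:=\rho_{|I\cap[t-1]|}.
\]
The number of pairs is $|\mathcal I|=\sum_{q=0}^d\binom Hq2^q\le(2H+1)^d\le(3H)^d$.

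\begin{lemma}[Telescoping Identity]\label{lem:identity}
For every $\mu\in\{\rho_0,\dots,\rho_{2M-1}\}$ and every $y_{1:H}\in\mY^H$,
\begin{equation}\label{eq:identity}
\prod_{t=1}^H\mu(y_t)=\sum_{(I,J)\in\mathcal I}(-1)^{|I\setminus J|}\prod_{t\in J}\mu(y_t)\prod_{t\in[H]\setminus J}\rho^I_t(y_t).
\end{equation}
\end{lemma}

Two features of \eqref{eq:identity} matter. The factors $\rho^I_t$ do not depend on $\mu$, so we can average over the context in either of two RMMDPs and get the same coefficients. Each $\rho^I_t$ is also a reward model, so summing over trajectories costs nothing exponential in $H$. Together they give the following comparison.

\begin{theorem}[Probes Control All Policies]\label{thm:probes}
Let $\mM^{(1)}$ and $\mM^{(2)}$ be RMMDPs on $(\mS,\mA,\mZ)$ with $M$ contexts each, and let $\theta^{(1)}$ and $\theta^{(2)}$ be their tables. Their transition kernels and initial distributions may differ. Then for every $\pi\in\Pi$,
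\[
\TV\big(\PP^{(1)}_\pi,\PP^{(2)}_\pi\big)\le(3H)^d\,D\big(\theta^{(1)},\theta^{(2)}\big).
\]
\end{theorem}

It remains to make $D$ small. This step makes no use of the latent structure.

\begin{lemma}[Exploration with Probes]\label{lem:explore}
Let $\theta^*$ be the table of the true RMMDP. With probability at least $1-\eta$, we have $\theta^*\in\mC_{K+1}$ and
\[
D(\theta,\theta')\le16\,\iota\sqrt{HN/K}\qquad\text{for all }\theta,\theta'\in\mC_{K+1}.
\]
\end{lemma}

Combining the two bounds gives the main theorem of \cite{kwon2023reward}, with explicit constants.

\begin{theorem}[Sample Complexity of Learning RMMDPs]\label{thm:main}
Let $M\ge2$, $d=\min(2M-1,H)$ and $\epsilon,\eta\in(0,1)$. If
\[
K\ \ge\ 2^{15}\cdot\frac{(SA)^d}{\epsilon^2}\cdot H^4(9H^2Z)^d\cdot\log^2(2K/\eta),
\]
then Algorithm \ref{alg:main} uses $K$ episodes and returns an $\epsilon$-optimal policy with probability at least $1-\eta$.
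\end{theorem}

\section{Conclusion}

The learnability of RMMDPs follows from one algebraic identity and a routine tabular argument. The identity also explains the exponent: comparing two models involves $2M$ reward models, and interpolation at $2M$ nodes has degree $2M-1$. We have not revisited the lower bound of \cite{kwon2023reward}, or its refinements for two balanced contexts and for integral probabilities. Our argument does not narrow the gap between the exponent $2M-1$ and the exponent $\Omega(\sqrt M)$ in that lower bound.

\appendix

\section{Proof of Main Theorem \ref{thm:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:identity}}

Set $\rho_j:=\rho_0$ for $j\ge2M$, so that $\rho^I_t$ is defined for every $I\subseteq[H]$. Expand the product from left to right. On reaching step $t$, if the difference term has been chosen $j$ times so far, split the next factor as $\rho_j(y_t)+(\mu-\rho_j)(y_t)$. Indexing each resulting term by the set $I$ of steps at which the difference was chosen, we get
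\[
\prod_{t=1}^H\mu(y_t)=\sum_{I\subseteq[H]}\ \prod_{t\in I}\big(\mu-\rho^I_t\big)(y_t)\prod_{t\in[H]\setminus I}\rho^I_t(y_t).
\]
As $t$ runs through $I$ in increasing order, $\rho^I_t$ runs through $\rho_0,\dots,\rho_{|I|-1}$. If $|I|\ge2M$, one of these equals $\mu$ and the term vanishes. So only sets with $|I|\le d$ remain. Multiplying out the product over $I$, with $J$ the set of steps at which $\mu$ is chosen, gives \eqref{eq:identity}. \qed

\subsection{Proof of Theorem \ref{thm:probes}}

Let $\rho_0,\dots,\rho_{2M-1}$ list the reward models of both RMMDPs. For $i\in\{1,2\}$, apply \eqref{eq:identity} to $\mu=\mu^{(i)}_m$, multiply by $w^{(i)}_mF^{(i)}_\pi(\tau)$, and sum over $m$. By \eqref{eq:law},
\[
\PP^{(i)}_\pi=\sum_{(I,J)\in\mathcal I}(-1)^{|I\setminus J|}\,\PP^{(i)}_{I,J},
\qquad\text{where}\quad
\PP^{(i)}_{I,J}(\tau):=F^{(i)}_\pi(\tau)\,\moment^{(i)}(y_J)\prod_{t\notin J}\rho^I_t(y_t).
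\]
Since $|\mathcal I|\le(3H)^d$, it suffices to show that $\TV(\PP^{(1)}_{I,J},\PP^{(2)}_{I,J})\le D(\theta^{(1)},\theta^{(2)})$ for each $(I,J)\in\mathcal I$.

Draw simulated rewards $\omega_t(x)\sim\rho^I_t(x,\cdot)$, independently for all $t\notin J$ and $x\in\mX$. Let $\pi_\omega$ be the policy that replaces $r_t$ by $\omega_t(x_t)$ in its history for every $t\notin J$, and then acts as $\pi$ does. Then $(\pi_\omega,J)$ is a probe. Run it in $\mM^{(i)}$, and complete its record to a trajectory by setting $r_t:=\omega_t(x_t)$ for $t\notin J$. By \eqref{eq:record}, given $\omega$, the completed record has the law
\[
\PP^{(i)}_\omega(\tau)=F^{(i)}_\pi(\tau)\,\moment^{(i)}(y_J)\prod_{t\notin J}\indic{\omega_t(x_t)=r_t}.
\]
Hence $\PP^{(i)}_{I,J}=\Exs_\omega\PP^{(i)}_\omega$. The law of $\omega$, the probe and the completion map are the same for $i=1$ and $i=2$. Total variation is convex and does not increase under a common map, so
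\[
\TV\big(\PP^{(1)}_{I,J},\PP^{(2)}_{I,J}\big)\le\Exs_\omega\,\TV\big(\PP^{(1)}_\omega,\PP^{(2)}_\omega\big)\le D\big(\theta^{(1)},\theta^{(2)}\big),
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:explore}}

\paragraph{The true table is never excluded.}
By Section \ref{sec:tables}, the $k$th record has law $\QQ^{\psi_k}_{\theta^*}$ given the earlier records. We may therefore generate the records as follows: draw in advance an i.i.d.\ sequence from $\theta^*_e$ for each cell $e$, and let the $n$th use of $e$ read its $n$th entry. For $n\ge1$, Hoeffding's inequality and a union bound over the subsets of $O_e$ give
\[
\Pr\big[\TV(\bar\theta_{e,n},\theta^*_e)>\beta_e(n)\big]\le2^{|O_e|}\exp\big(-2n\beta_e(n)^2\big)\le\big(2\exp(-\iota)\big)^{|O_e|}\le\frac{\eta}{2NK}.
\]
There are at most $N$ cells, and each is used at most $K$ times. So $\theta^*\in\mC_{K+1}$ with probability at least $1-\eta/2$.

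\paragraph{The confidence widths have a small sum.}
Let $b_k$ be the sum of $\beta_e(n_k(e))$ over the cells $e$ used in episode $k$. Let $\bar b_k$ be its expectation given the earlier records, and put $B:=\sqrt{2HN\iota}$. An episode uses at most $2H$ cells, each of them once. Hence Cauchy--Schwarz and \eqref{eq:size} give $0\le b_k\le B$ and
\[
\sum_{k=1}^Kb_k=\sum_e\sum_{n=1}^{n_{K+1}(e)}\sqrt{\frac{|O_e|\,\iota}{n}}\le2\sum_e\sqrt{|O_e|\,\iota\,n_{K+1}(e)}\le2B\sqrt K .
\]
By Azuma's inequality, $\sum_k(\bar b_k-b_k)\le B\sqrt{2K\iota}$ except with probability $\exp(-\iota)\le\eta/2$. In that case, since $\iota\ge2$,
\begin{equation}\label{eq:widths}
\sum_{k=1}^K\bar b_k\le2B\sqrt{2K\iota}=4\iota\sqrt{HNK}.
\end{equation}

\paragraph{The widths bound the disagreement.}
Assume that $\theta^*\in\mC_{K+1}$ and that \eqref{eq:widths} holds. This has probability at least $1-\eta$. Fix $k\le K$ and $\theta\in\mC_k$. Since also $\theta^*\in\mC_k$, every cell satisfies $\TV(\theta_e,\theta^*_e)\le2\beta_e(n_k(e))$. This includes unused cells, because $\beta_e(0)\ge1$.

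Run $\psi_k$ on $\theta^*$ and on $\theta$ together, coupling each draw optimally for as long as the two runs agree. The probability that they first differ at cell $e$ is at most $\TV(\theta_e,\theta^*_e)$ times the probability that the run on $\theta^*$ uses $e$. Summing over $e$ gives
\[
\TV\big(\QQ^{\psi_k}_\theta,\QQ^{\psi_k}_{\theta^*}\big)\le2\bar b_k .
\]
By the triangle inequality, any two tables in $\mC_k$ disagree on $\psi_k$ by at most $4\bar b_k$. The probe $\psi_k$ was chosen to maximize the disagreement, so $D(\theta,\theta')\le4\bar b_k$ for all $\theta,\theta'\in\mC_k$.

Two tables in $\mC_{K+1}$ lie in every $\mC_k$. Averaging over $k\le K$ and using \eqref{eq:widths} shows that their distance is at most $16\iota\sqrt{HN/K}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Lemma \ref{lem:explore}. The true RMMDP $\mM$ is then a feasible choice for $\hat\mM$, so the tables of both $\mM$ and $\hat\mM$ lie in $\mC_{K+1}$. Total rewards lie in $[-H,H]$. Thus Theorem \ref{thm:probes} and Lemma \ref{lem:explore} give, for every $\pi\in\Pi$,
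\[
\big|V^\pi_\mM-V^\pi_{\hat\mM}\big|\le2H\cdot(3H)^d\cdot16\,\iota\sqrt{\frac{HN}{K}}=\iota\sqrt{\frac{2^{11}H^4(9H^2SAZ)^d}{K}} .
\]
The condition on $K$ implies $K\ge N$, and so $\iota\le2\log(2K/\eta)$. The same condition then makes the right-hand side at most $\epsilon/2$. If $\pi^*$ is optimal for $\mM$, we conclude that
\[
V^{\hat\pi}_\mM\ \ge\ V^{\hat\pi}_{\hat\mM}-\epsilon/2\ \ge\ V^{\pi^*}_{\hat\mM}-\epsilon/2\ \ge\ V^{\pi^*}_\mM-\epsilon ,
\]
so $\hat\pi$ is $\epsilon$-optimal. \qed

\end{document}
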